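# Shallow Diffusion Models Memorize with Probability $1/e$: A Poisson Law Between Two Weight-Decay Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models built from minimum-norm shallow ReLU denoisers can output sums of training points, called virtual points, as well as the training points themselves. This is known for an idealized denoiser at low noise, which leaves open how often a trained model produces each kind of output. We determine the limiting law of the output for $N$ orthonormal training points. The denoisers have unrestricted width and minimize the Gaussian denoising loss with weight decay $\lambda=N^{-\gamma}$, and sampling starts from pure noise. For $1<\gamma<2$, both the probability flow and the ancestral sampler return the sum of a Poisson(1) number of training points. The model therefore memorizes with limiting probability $1/e$ and generates a virtual point with limiting probability $1-2/e$. For $\gamma<1$ both samplers return the mean of the data, and for $\gamma>2$ the ancestral sampler memorizes with probability tending to one. The results for the ancestral sampler also cover finite, approximately trained networks and Gaussian data in polynomially large dimension.

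## 1 Introduction

A diffusion model generates a sample by applying denoisers at decreasing noise levels (Ho et al., 2020; Song et al., 2021). If each denoiser minimizes the training loss over all functions, the model returns a training point. Any other output is caused by the architecture, the regularization or the optimizer. To say when a model memorizes, one has to follow this bias through the whole sampling process.

Zeno et al. (2025) began such an analysis for shallow ReLU networks of minimal norm. For orthogonal data at low noise, they proved that every sum of training points is a stable stationary point of the learned score. They also described where the probability flow ends from a given starting point in that regime. Their theory does not give the probability of memorization, because that probability is decided at higher noise, where the noisy samples overlap and no denoiser interpolates. They measured it in simulations and found that it falls as the training set grows.

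We compute this probability, and the entire limiting law of the output. There are two obstacles. The trained denoiser has no known closed form once the noisy samples overlap. Also, a trajectory that ends at a virtual point passes through regions that training almost never visits, so a small training loss alone says nothing about it.

**Our Contributions.** We train on $N$ orthonormal points with Gaussian noise and weight decay $\lambda=N^{-\gamma}$, and prove the following phase diagram for the ancestral (DDPM) sampler as $N\to\infty$.

| Weight decay | Output | Probability of memorization |
|---|---|---|
| $0<\gamma<1$ | the mean of the training set | $0$ |
| $1<\gamma<2$ | the sum of a Poisson(1) number of training points | $1/e$ |
| $\gamma>2$ | one training point | $1$ |

- **Probability flow:** The first two rows also hold for the probability flow of the optimal denoisers (Theorem 4.3).
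- **Robustness:** The table holds for every choice of nearly optimal networks (Theorem 4.2). It also holds for i.i.d. Gaussian training points in dimension $d\ge N^3$ (Corollary 4.4).
- **Mechanism:** In the middle phase the network learns the product of the marginals of the training set. It gives each training point the correct frequency but does not learn that the points exclude one another. This constraint is worth one nat of weighted loss, and learning it costs about $N^2$ in squared weight norm.

## 2 Setup and Review of Previous Results

Let $x_1,\dots,x_N\in\mathbb R^d$ be the training points, with mean $\bar x$. Let $\nu$ be uniform on $[N]$ and let $z$ be an independent standard Gaussian vector. The training loss at noise level $\sigma$ is
$$L_\sigma(h)=\mathbb E\,|h(x_\nu+\sigma z)-x_\nu|^2 ,$$
where $|\cdot|$ denotes the Euclidean norm, or the operator norm of a matrix.

We use the model of Zeno et al. (2023; 2025). It has one hidden ReLU layer, a skip connection, and the penalty $\frac12\sum_k(|a_k|^2+|w_k|^2)$ on the output and input weights. Biases and the skip connection are not penalized. Rescaling the neurons reduces the penalty to $\sum_k|a_k||w_k|$. To treat all widths together, we call
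$$h(y)=Vy+v_0+\int a\,[w^\top y-b]_+\,dm(a,w,b)$$
a *network* when $m$ is a finite positive measure on triples with $|a|=|w|=1$ and $b\ge0$. Its *cost* $R(h)$ is the mass of $m$ in the given representation. Finite networks correspond to finitely supported $m$. The restriction $b\geq0$ loses nothing, since $[t]_+=t+[-t]_+$. The training objective is
$$J_\sigma(h)=L_\sigma(h)+\lambda R(h).$$
A network is *$\varepsilon$-optimal* if $J_\sigma(h)\le\inf J_\sigma+\varepsilon$. The next fact is proved in Appendix A.1.

**Proposition 2.1.** *The objective $J_\sigma$ has a minimizer, and all minimizers realize the same function $h_\sigma$. Finite networks approach the infimum, and every minimizing sequence converges locally uniformly to $h_\sigma$. The map $h_\sigma(y)$ is continuous in $\sigma$, and is Lipschitz in $y$ locally uniformly in $\sigma$.*

Zeno et al. (2023) replaced the loss by the constraint that $h$ equal $x_n$ on a ball around each $x_n$, and found the least costly solution for several configurations. When the data consist of the origin and orthogonal points, the solution used by Zeno et al. (2025) applies a ramp along each data direction. Its stable fixed points are all the sums $\sum_{n\in S}x_n$. We use the loss itself in place of the ball constraint.

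We also need the I-MMSE formula of Guo et al. (2005). Let $X$ be a finitely supported random vector with entropy $H(X)$, and let $M_X(\sigma)$ be the least mean squared error in estimating $X$ from $X+\sigma z$. Then $M_X$ is nondecreasing, and
$$I(X;X+\sigma z)=\int_\sigma^\infty M_X(s)\frac{ds}{s^3},\qquad H(X)=\int_0^\infty M_X(s)\frac{ds}{s^3}. \tag{1}$$

## 3 The Probability Flow and the Ancestral Sampler

Both samplers start from $\mathcal N(0,\sigma_{\max}^2I)$ and run down to the noise level $\sigma_{\min}$. The *output* $\hat x$ is the last denoiser applied to the last state.

In the time variable $r=-\log\sigma$, the *probability flow* is (Song et al., 2021; Zeno et al., 2025)
$$\frac{dy}{dr}=h_\sigma(y)-y. \tag{2}$$
The *ancestral sampler* (Ho et al., 2020) uses levels $\sigma_t^2=\alpha^t\sigma_{\max}^2$ for $t=0,\dots,T$, with $\sigma_T=\sigma_{\min}$. It has one denoiser $h_t$ per level and iterates
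$$y^{(t+1)}=\alpha y^{(t)}+(1-\alpha)h_t(y^{(t)})+\sigma_{t+1}\sqrt{1-\alpha}\;z^{(t)}$$
with independent standard Gaussian vectors $z^{(t)}$.

**Assumption 3.1.** We let $N\to\infty$ with any $d\ge N$, and take $\lambda=N^{-\gamma}$ for a fixed $\gamma>0$. The schedule satisfies
$$\sigma_{\max}\ge1,\quad \sigma_{\min}\sqrt{\log N}\to0,\quad \frac{\sigma_{\max}}{\sigma_{\min}}=N^{o(1)},\quad T=N^{o(1)},\quad (1-\alpha)\log N\to0 .$$

One example is $\sigma_{\max}=10$, $\sigma_{\min}=1/\log N$ and $T=\lceil\log^2N\rceil$. The assumption is in force from now on. We write $\hat x\approx X$ if the two vectors can be coupled so that $|\hat x-X|\to0$ in probability.

Put $\Delta_t=\frac12(\sigma_{t+1}^{-2}-\sigma_t^{-2})$. The following form of the standard variational bound is proved in Appendix A.2.

**Lemma 3.2.** *Let $X$ be finitely supported, with $\mathbb E|X|^2\le1$ and $H(X)=O(\log N)$. Let $Y_t$ have the law of $X+\sigma_tz$ jointly with $X$, and let $f_t(Y_t)=\mathbb E[X\mid Y_t]$. Assume that the KL divergence of $Y_0$ from $\mathcal N(0,\sigma_{\max}^2I)$ tends to zero. Then*
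$$\sum_{t<T}\Delta_tM_X(\sigma_t)=\int_{\sigma_{\min}}^{\sigma_{\max}}M_X(\sigma)\frac{d\sigma}{\sigma^3}+o(1). \tag{3}$$
*Moreover, the total variation distance between $y^{(T)}$ and $Y_T$ tends to zero under either of these conditions:*

- *(a) $\sum_{t<T}\Delta_t\,\mathbb E|h_t(Y_t)-f_t(Y_t)|^2\to0$;*
- *(b) $\max_t\mathbb P\big(|h_t(Y_t)-f_t(Y_t)|>N^{-c}\big)\le N^{-c}$ for a fixed $c>0$.*

## 4 The Output of Denoisers Trained with Weight Decay

Unless stated otherwise the training points are orthonormal, and we choose coordinates with $x_n=e_n$. Let $S\subseteq[N]$ contain each index independently with probability $1/N$, and put
$$\xi=\sum_{n\in S}x_n .$$
The law of $\xi$ is the product of the coordinate marginals of $e_\nu$, and $|S|$ converges in law to Poisson(1). The Bayes denoiser of $\xi$ is
$$\Phi(y)=\sum_{n=1}^N\varphi(y_n)e_n,\qquad \varphi(t)=\frac1{1+e^{-(t-\theta)/\sigma^2}},\qquad \theta=\tfrac12+\sigma^2\log(N-1).$$
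Our starting observation is that $\Phi$ is almost optimal for the actual training set.

**Proposition 4.1.** *We have $L_\sigma(\Phi)=M_\xi(\sigma)\ge M_{e_\nu}(\sigma)$ for every $\sigma$, and*
$$\int_0^\infty\big(L_\sigma(\Phi)-M_{e_\nu}(\sigma)\big)\frac{d\sigma}{\sigma^3}=(N-1)\log\frac N{N-1}\le1 .$$

*Proof.* The loss of a coordinatewise denoiser depends only on the coordinate marginals of the signal. Hence $L_\sigma(\Phi)=M_\xi(\sigma)$, and this is at least the Bayes loss $M_{e_\nu}(\sigma)$. By (1), the integral equals $H(\xi)-\log N$. ∎

The weighted Bayes loss is $\log N$, and $\Phi$ exceeds it by at most one nat. Yet sampling with $\Phi$ produces $\xi$, which is a training point only with probability about $1/e$.

### 4.1 The Law of the Output on Orthogonal Datasets

The next theorem, proved in Appendix B.5, identifies the weight decay for which training selects this behavior.

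**Theorem 4.2.** *Fix $\kappa>0$, with $\kappa>\gamma-1$ in the case $1<\gamma<2$. For each $t$, let $h_t$ be any $N^{-\kappa}$-optimal network at level $\sigma_t$. The output of the ancestral sampler satisfies:*

- *(i) if $0<\gamma<1$, then $\hat x\approx\bar x$;*
- *(ii) if $1<\gamma<2$, then $\hat x\approx\xi$;*
- *(iii) if $\gamma>2$, then $\hat x\approx x_\nu$.*

In case (ii), the output is close to a sum of exactly $k$ training points with limiting probability $e^{-1}/k!$. The limiting probabilities are $1/e$ for a training point, $1/e$ for the empty sum, and $1-2/e\approx0.264$ for a virtual point. They do not depend on $\gamma$, the dimension or the schedule.

A deterministic flow can amplify small errors, so it needs a separate stability argument. We give this in Appendix B.6.

**Theorem 4.3.** *Let $\hat x$ be the output of the probability flow (2) of the optimal denoisers $h_\sigma$. If $0<\gamma<1$, then $\hat x\approx\bar x$. If $1<\gamma<2$, then $\hat x\approx\xi$.*

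Because Theorem 4.2 allows an optimization error, it extends to nearby datasets (Appendix B.7).

**Corollary 4.4.** *Theorem 4.2 remains true if $\max_n|x_n-e_n|=O(N^{-\kappa})$ for some orthonormal family $(e_n)$. This condition holds with probability tending to one for i.i.d. $x_n\sim\mathcal N(0,I/d)$ with $d\ge N^{1+2\kappa}$. Part (ii) also remains true if the origin is added to an orthonormal training set, as in Zeno et al. (2025).*

Read in terms of $N$, the theorem places the end of full memorization near $N=\lambda^{-1/2}$ and the end of all memorization near $N=\lambda^{-1}$. Between the two, the memorization probability has a plateau at $1/e$. This is consistent with the decrease that Zeno et al. (2025) observed, although their training protocol differs from ours.

### 4.2 Outline of the Proofs

The proof of the Poisson law has four steps.

1. After centering, the residual of $\Phi$ has correlation at most $N^{-2+o(1)}$ with every neuron. When $\gamma<2$, a neuron therefore costs more than it gains by fitting this residual, and training reduces to approximating $\Phi$ (Lemma B.1).
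2. Near optimality forces almost all of the cost onto neurons that read few data directions, and prevents their outputs from concentrating in one direction (Lemma B.3).
3. Such a network responds additively to added training points. It therefore agrees with $\Phi$ near virtual points as well (Lemma B.4).
4. Where $\Phi$ must be fitted sharply, almost all neurons switch near $y_n=\theta$. Trajectories stay away from this threshold for most of the time, so the flow amplifies errors by only $N^{o(1)}$ (Lemma B.6).

When $\gamma>2$, the network can afford one interaction for each pair of training points. Pairwise inhibition recovers the whole nat of Proposition 4.1 (Lemma B.5), and this forces memorization.

## 5 Related Work

**Memorization and Generalization in Diffusion Models.** Biroli et al. (2024) analyzed the collapse onto training points under the exact empirical score. Cui et al. (2025) characterized the generated distribution in a solvable model of training. Latourelle-Vigeant et al. (2026) treated kernel denoisers with $N\asymp d$, and proved that the output is asymptotically Gaussian over a range of training times. Wu and Cao (2026) proved a transition to memorization for a softmax network at a fixed noise level. Zhang et al. (2025) characterized local minimizers of two-layer ReLU denoisers. To our knowledge, the output law of globally trained ReLU denoisers of unrestricted width had not been determined, and the Poisson phase is new.

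Kamb and Ganguli (2025) and Hunt et al. (2026) explain novel samples through Bayes denoisers in which each output coordinate sees only part of the input. The map $\Phi$ is a denoiser of that type. In their work the restriction is part of the model. Here it is derived for a fully connected network with a rotation-invariant penalty.

**Representation Costs and Neural Network Denoisers.** The function-space view of weight decay was developed by Savarese et al. (2019) and Ongie et al. (2020). The model and the notion of virtual points come from Zeno et al. (2023; 2025), the closest earlier work. Projecting a network onto the span of the data, and comparing its cost with that of a coordinatewise network, follow ideas of Zeno et al. (2023). Lemma 3.2 combines the variational bound of Ho et al. (2020) with (1), in the manner of Kong et al. (2023), and we claim no novelty for it. The Fourier construction in Lemma B.5 follows Barron (1993) and Klusowski and Barron (2018).

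## 6 Discussion

**Conclusions.** On orthogonal data, a shallow denoiser needs a cost of about $N$ to store the training points and about $N^2$ to learn that a sample contains exactly one of them. Between these scales the model includes each training point independently, and virtual points are the result. A model in this phase produces many outputs that are not in its training set, while still reproducing a training point in more than a third of its samples.

**Limitations.** We prove full memorization for $\gamma>2$ only for the ancestral sampler, and Theorem 4.3 concerns exact minimizers on exactly orthonormal data. We do not treat $\gamma\in\{1,2\}$ or $N>d$. Each noise level has its own network, and we do not analyze the optimizer. Sampling ends with a denoising step at $\sigma_{\min}=N^{-o(1)}$. This is low enough to identify a training point, but well above the level $N^{-1/2}$ at which a linear denoiser becomes useful, which is why case (i) returns the mean. All results are asymptotic, and several error terms decay only logarithmically.

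## A Proofs of Results in Sections 2 and 3

### A.1 Proof of Proposition 2.1

Let $\sigma_j\to\sigma>0$ and suppose that $J_{\sigma_j}(h_j)$ is bounded. Then the costs are bounded. The integral term of $h_j$ vanishes at the origin and is $R(h_j)$-Lipschitz, so the bound on the loss also bounds the affine parts.

Along a subsequence the affine parts converge and the measures converge vaguely. For fixed $y$ the integrand is continuous and vanishes for $b\ge|y|$. Hence $h_j$ converges pointwise to a network $h$, with a common Lipschitz constant. The losses converge, and $R(h)\le\liminf R(h_j)$.

Applying this to a minimizing sequence gives existence. Strict convexity of the loss gives uniqueness of the function, and hence convergence of the whole sequence. Applying it to $h_j=h_{\sigma_j}$ gives continuity in $\sigma$ and the Lipschitz bound. Finally, every $m$ is a weak limit of finitely supported measures of the same mass, so finite networks approach the infimum. ∎

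### A.2 Proof of Lemma 3.2

Write $M_t=M_X(\sigma_t)$ and $I_t=\int_{\sigma_{t+1}}^{\sigma_t}M_X\,d\sigma/\sigma^3$. Monotonicity gives $\Delta_tM_{t+1}\le I_t\le\Delta_tM_t$. Since $\Delta_{t+1}=\Delta_t/\alpha$,
$$0\le\sum_{t<T}(\Delta_tM_t-I_t)\le\Delta_0M_0+(\alpha^{-1}-1)\sum_{t<T}I_t\le(\alpha^{-1}-1)\big(\tfrac12+H(X)\big)\to0 .$$
This proves (3).

Couple the $Y_t$ so that $Y_t$ is $Y_{t+1}$ plus independent Gaussian noise. Given $(X,Y_t)$, the vector $Y_{t+1}$ is Gaussian with mean $\alpha Y_t+(1-\alpha)X$ and covariance $(1-\alpha)\sigma_{t+1}^2I$. The expected KL divergence of the law of $Y_{t+1}$ given $Y_t$ from the sampler's transition is therefore
$$\Delta_t\,\mathbb E|h_t(Y_t)-X|^2-I(X;Y_{t+1}\mid Y_t)=\Delta_t\,\mathbb E|h_t(Y_t)-f_t(Y_t)|^2+\Delta_tM_t-I_t ,$$
where we used (1). Under (a), the chain rule and Pinsker's inequality show that the total variation distance between the two path laws tends to zero.

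Under (b), replace $h_t$ by $f_t$ on the set where they differ by more than $N^{-c}$. The modified maps satisfy (a), because $\sum_t\Delta_t=N^{o(1)}$. The path $(Y_t)$ avoids the modified sets with probability $1-o(1)$, so the modified sampler does too. On that event it coincides with the original sampler. ∎

## B Proofs of Results in Section 4

### B.1 Notation and Symmetrization

Throughout, $N$ is large and $\sigma\in[\sigma_{\min},\sigma_{\max}]$. We write $A\lesssim B$ if $A\le N^{o(1)}B$ uniformly in $\sigma$. In particular, $\sigma\lesssim1$ and $1/\sigma\lesssim1$. The constant $c>0$ depends only on $\gamma$ and $\kappa$, and may decrease from line to line. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the training pair $(\nu,y)$, where $y=e_\nu+\sigma z$. We drop $\sigma$ from $L_\sigma$ and $J_\sigma$. Except in references to the sampler's $h_t$ and $f_t$, a subscript on a vector-valued function denotes a coordinate.

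**The three targets.** Each of $X=\bar x,\ \xi,\ e_\nu$ satisfies the hypotheses of Lemma 3.2. Its entropy is at most $\log N+1$. The initial $\chi^2$ divergence is $\mathbb E\exp(X^\top X'/\sigma_{\max}^2)-1=O(1/N)$, where $X'$ is an independent copy. Rounding coordinates to $\{0,1\}$ handles the two nonconstant targets and gives
$$M_X(\sigma_{\min})\le Ne^{-1/(8\sigma_{\min}^2)}\to0 . \tag{4}$$

**Coordinatewise networks.** If $\psi'$ has finite total variation, then $\Psi(y)=\sum_n\psi(y_n)e_n$ is a network whose neurons have $a,w\in\{\pm e_n\}$ for some $n$. As in Proposition 4.1,
$$R(\Psi)=N\,\mathrm{TV}(\psi'),\qquad L(\Psi)=L(\Phi)+\|\Psi-\Phi\|^2 .$$
In particular $R(\Phi)=N/(2\sigma^2)$, and $L(\Phi)\le1$.

**Symmetrization.** Let $P$ be the projector onto $\mathcal E=\mathrm{span}\{e_n-\bar x\}$, and let permutations $\pi$ act on the first $N$ coordinates. Define
$$\bar h(y)=\bar x+\mathbb E_{\pi,z'}\,\pi^{-1}P\,h\big(\pi Py+\bar x+\sigma(I-P)z'\big),$$
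with $\pi$ uniform and $z'$ standard Gaussian. Under the training law, $(I-P)y$ is independent of $(\nu,Py)$. Hence $\bar h$ is the orthogonal projection of $h$ onto a closed affine subspace of $L^2$: the permutation-equivariant functions of $(\nu,Py)$ with values in $\bar x+\mathcal E$. This subspace contains $e_\nu$, so $L(\bar h)\le L(h)$.

A linear map of $\mathcal E$ that commutes with permutations is a scalar, and $\mathcal E$ has no nonzero invariant vector. Therefore
$$\bar h(y)=\bar x+vPy+\int a[w^\top y-b]_+\,d\bar m , \tag{5}$$
where $v\in\mathbb R$ and $\bar m$ is permutation invariant and supported on $a,w\in\mathcal E$. A unit mass of $m$ at $(a,w,b)$ contributes mass $|Pa||Pw|$ to $\bar m$, with input weights $\pm\pi Pw/|Pw|$. Thus $\bar R:=R(\bar h)\le R(h)$.

Let $m'\le\bar m$ be invariant, with mass $R'$. Then
$$\int aa^\top dm'=\int ww^\top dm'=\frac{R'}{N-1}P . \tag{6}$$
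By Cauchy–Schwarz, the neurons of $m'$ define an $R'/(N-1)$-Lipschitz map.

If $L(h)\le16$, then $\|\bar h-\bar x\|\le5$. The integral in (5) has norm at most $\bar R|Py|/(N-1)$, and $\|Py\|\ge\sigma\sqrt{N-1}$. It follows that
$$|v|+\mathrm{Lip}(\bar h)\le\frac{3R(h)}{N-1}+\frac{10}{\sigma\sqrt{N-1}} . \tag{7}$$

We will repeatedly use the function
$$g_s(t)=[t+s]_+-[t]_+-s\,\mathbf 1\{t>0\},\qquad 0\le g_s\le|s|,\qquad\int g_s(t)\,dt=\frac{s^2}2 . \tag{8}$$

### B.2 The Residual of the Product Denoiser

**Lemma B.1.** *Every network with $\|h-\Phi\|\le3$ satisfies*
$$\big|L(h)-L(\Phi)-\|h-\Phi\|^2\big|\lesssim\frac{R(h)}{N^2}+\frac1N+\frac{\|h-\Phi\|}{\sqrt N}.$$

*Proof.* Let $\rho=e_\nu-\Phi(y)$. Since $\varphi(y_i)=\mathbb P(\nu=i\mid y_i)$, we have $\langle\Phi,\rho\rangle=\langle\bar x,\rho\rangle=0$. The left side therefore equals $2|\langle h,\rho\rangle|$.

Let $\mathsf n_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and put $\omega_i=1-\varphi(1+\sigma z_i)\in[0,1]$. Bayes' rule reads $(N-1)\varphi(t)\mathsf n_\sigma(t)=(1-\varphi(t))\mathsf n_\sigma(t-1)$. Applying it to the terms with $\nu\ne i$ gives, for any Lipschitz scalar function $f$,
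$$\mathbb E[\rho_if(y)]=-\frac1{N(N-1)}\sum_{j\ne i}\mathbb E\Big[\omega_i\big(f(e_i+e_j+\sigma z)-f(e_i+\sigma z)\big)\Big]. \tag{9}$$
For $f(y)=(Py)_i$, each difference equals $-1/N$. Hence $|\langle Py,\rho\rangle|\le1/N$.

Now let $f(y)=[w^\top y-b]_+$ with a unit vector $w\in\mathcal E$. Put $t_i=w_i+\sigma w^\top z-b$ and $G=\sum_jg_{w_j}$, so that $G\ge0$ and $\int G=1/2$. Since $\sum_jw_j=0$, the sum in (9) equals $\mathbb E[\omega_iG(t_i)]$ up to an error of at most $|w_i|$. Moreover,
$$\mathbb E[\omega_iG(t_i)]=\int G(t-b)\,k_{w_i}(t)\,dt,\qquad k_s(t)=\mathbb E\big[\omega_1\,\mathsf n_{\sigma\sqrt{1-s^2}}\big(t-s(1+\sigma z_1)\big)\big].$$
We have $0\le k_s\le1/\sigma$, because $k_s$ is bounded by a Gaussian density of variance $\sigma^2$. For $|s|\le1/2$, differentiation gives $|\partial_sk_s|=O(\sigma^{-1}+\sigma^{-2})$. Thus $\sup_t|k_s-k_0|\lesssim|s|$ for all $|s|<1$.

Consequently, $\mathbb E[\rho_if]$ differs from a number independent of $i$ by at most $N^{-2+o(1)}|w_i|$. A unit vector $a\in\mathcal E$ annihilates the constant part, so $|\langle af,\rho\rangle|\lesssim N^{-2}$. With (5) and (7), this gives
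$$|\langle\bar h,\rho\rangle|\lesssim R(h)/N^2+1/N . \tag{10}$$

Apply (10) to $\Phi$. Since $\bar\Phi-\Phi$ is orthogonal to $e_\nu-\bar\Phi$,
$$\|\bar\Phi-\Phi\|^2=\langle\bar\Phi-\Phi,\rho\rangle\lesssim1/N . \tag{11}$$
For the same reason, $\langle h-\bar h,\rho\rangle=\langle h-\bar h,\bar\Phi-\Phi\rangle$. Finally, $\|h-\bar h\|\le\|h-\bar\Phi\|\le\|h-\Phi\|+\|\Phi-\bar\Phi\|$. Together with (10) and (11), this proves the lemma. ∎

### B.3 The Structure of Nearly Optimal Networks

In this subsection and the next, $\delta=\gamma-1\in(0,1)$, and $h$ is $N^{-\kappa}$-optimal with $\kappa>\delta$. Thus $\lambda N=N^{-\delta}$.

**Lemma B.2.** *We have $\|h-\Phi\|^2\lesssim N^{-\delta}$ and $R(h)\lesssim N$. If a network $\tilde h$ satisfies the same two bounds, then*
$$R(h)\le R(\tilde h)+N^{1+\delta}\big(\|\tilde h-\Phi\|^2-\|h-\Phi\|^2\big)+N^{1-c}. \tag{12}$$

*Proof.* Comparison with a constant gives $L(h)\le2$, so $\|h-\Phi\|\le3$. Comparison with $\Phi$ and Lemma B.1 give
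$$\|h-\Phi\|^2+\lambda R(h)\lesssim N^{-\delta}+R(h)/N^2+\|h-\Phi\|/\sqrt N .$$
Since $\gamma<2$, the term $R(h)/N^2$ can be absorbed on the left, and the two bounds follow.

Now apply Lemma B.1 to both sides of $J(h)\le J(\tilde h)+N^{-\kappa}$ and divide by $\lambda$. The error is at most $N^{1+\delta-\kappa}+N^{(1+\delta)/2+o(1)}\le N^{1-c}$. ∎

Put $\ell=1+\sigma\log N$ and $\tau=\sigma/(8\ell)$, so that $1/\tau\lesssim1$. We measure the weight that $w$ places on small coordinates by
$$D_\tau(w)=\sum_{n:\,|(Pw)_n|\le\tau}(Pw)_n^2 .$$

**Lemma B.3.** *The measure $m$ of $h$ satisfies*
$$\int D_\tau(w)\,dm\le N^{1-c},\qquad\sup_{|u|=1}\int(a^\top u)^2\,dm\le N^{1-c}. \tag{13}$$

*Proof.* For the second bound, take $\tilde h=(I-uu^\top)h+uu^\top\Phi$. Then $\|\tilde h-\Phi\|\le\|h-\Phi\|$, and
$$R(\tilde h)\le\int\sqrt{1-(a^\top u)^2}\,dm+\frac{\sum_{i\le N}|u_i|}{2\sigma^2}\le R(h)-\frac12\int(a^\top u)^2dm+\frac{\sqrt N}{2\sigma^2}.$$
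The bound follows from (12).

For the first bound we construct a coordinatewise competitor. Let
$$\psi_0(t)=\mathbb E[\bar h_1(y)\mid y_1=t,\ \nu\ne1],\qquad\psi_1(t)=\mathbb E[\bar h_1(y)\mid y_1=t,\ \nu=1].$$
Let $\psi$ agree with $\psi_0$ on $[-\ell,\ell]$, and continue it linearly outside this interval without adding kinks.

*The error of $\Psi$.* Passing from $\psi_1$ to $\psi_0$ adds $e_j$ to the input, with $j\ne1$ uniform. For a neuron of $\bar m$ with preactivation $s$,
$$\sum_{j\ne1}\big([s+w_j]_+-[s]_+\big)=-w_1\mathbf 1\{s>0\}+\sum_{j\ne1}g_{w_j}(s).$$
Here $s$ is Gaussian with variance $\sigma^2(1-w_1^2)$. By (8), the expectation is at most $1+1/\sigma$ in absolute value. Also, $\int|a_1|\,d\bar m\le\bar R/\sqrt N$ by (6). Hence
$$\sup_t|\psi_0(t)-\psi_1(t)|\le\frac{|v|}N+\frac{(1+1/\sigma)\bar R}{(N-1)\sqrt N}\lesssim N^{-1/2}.$$

Let $Z$ equal $\psi_1(y_1)$ if $\nu=1$, and $\psi_0(y_1)$ otherwise. Jensen's inequality and symmetry give $N\,\mathbb E(Z-\varphi(y_1))^2\le\|\bar h-\Phi\|^2$. Since $\mathbb P(\nu=1)=1/N$, we have $N\,\mathbb E(Z-\psi_0(y_1))^2\lesssim1/N$. By (7) and the Gaussian tail, $\mathbb E(\psi(y_1)-\psi_0(y_1))^2$ is smaller than every power of $N$. Finally, (11) gives $\|\bar h-\Phi\|\le\|h-\Phi\|+N^{-1/2+o(1)}$. Altogether,
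$$\|\Psi-\Phi\|\le\|h-\Phi\|+N^{-1/2+o(1)} .$$
So (12) yields $R(h)\le R(\Psi)+N^{1-c}$.

*The cost of $\Psi$.* With the other coordinates fixed, a neuron contributes to $\bar h_1$ a function of $y_1$ with one kink of size $|a_1w_1|$. The kink lies in $[-\ell,\ell]$ only if $|\sum_{j\ne1}w_jy_j-b|\le\ell|w_1|$. When $|w_1|\le2\tau$, the bound on the Gaussian density shows that this has probability at most $4\ell\tau/\sigma=1/2$. By symmetry and Cauchy–Schwarz,
$$R(\Psi)\le\int\sum_i|a_iw_i|\Big(1-\tfrac12\mathbf 1\{|w_i|\le2\tau\}\Big)d\bar m\le\int\sqrt{1-\tfrac34D_{2\tau}}\,d\bar m\le\bar R-\frac38\int D_{2\tau}\,d\bar m .$$
Therefore
$$\big(R(h)-\bar R\big)+\frac38\int D_{2\tau}\,d\bar m\le N^{1-c}.$$

The neurons of $m$ with $|Pa||Pw|<1/2$ have mass at most $2(R(h)-\bar R)$. Every other neuron contributes at least half its mass to $\bar m$ and satisfies $D_\tau(w)\le D_{2\tau}(Pw/|Pw|)$. This proves the first bound. ∎

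### B.4 The Denoiser Near Virtual Points

Let $q_\sigma$ be the law of $\xi+\sigma z$.

**Lemma B.4.** *We have $q_\sigma\big(|h-\Phi|>N^{-c}\big)\le N^{-c}$.*

*Proof.* Write $\nabla_nF(y)=F(y+e_n-\bar x)-F(y)$ and $\tilde w=Pw$. The shift by $e_n-\bar x$ adds $\tilde w_n$ to a neuron's preactivation. Since $\sum_n(e_n-\bar x)=0$,
$$\frac1N\sum_n\nabla_nh(y)=\frac1N\int a\sum_ng_{\tilde w_n}(w^\top y-b)\,dm . \tag{14}$$

Let $y=y_0+\sigma z$ for any fixed $y_0$. By (8), the terms with $|\tilde w_n|\le\tau$ contribute at most $(N\sigma)^{-1}\int D_\tau\,dm$ in expected norm. For each neuron, the remaining terms of the inner sum add up to at most $1/\tau$. By Cauchy–Schwarz and (13), their contribution along any unit vector is at most $(N\tau)^{-1}\sqrt{R(h)N^{1-c}}$. Hence
$$\mathbb E\Big|\frac1N\sum_n\nabla_nh(y_0+\sigma z)\Big|\le N^{-c}. \tag{15}$$

The mixed second difference of $[t]_+$ with steps $s,s'$ has constant sign and integral $ss'$. Also, $\sum_n|\tilde w_n|\le1/\tau+\sqrt{ND_\tau(w)}$. Hence
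$$\frac1{N^2}\sum_{n,n'}\mathbb E|\nabla_n\nabla_{n'}h(y_0+\sigma z)|\le\frac1{\sigma N^2}\int\Big(\sum_n|\tilde w_n|\Big)^2dm\le N^{-c}. \tag{16}$$

The network $\Phi$ also has cost $\lesssim N$ and satisfies (13). So (15) and (16) hold for $F=h-\Phi$.

Let $n_1,n_2,\dots$ be independent uniform indices, and put
$$Z_K=\bar x+\sigma z+\sum_{j\le K}(e_{n_j}-\bar x).$$
The vector $Z_1$ has the training law, so $\mathbb E|F(Z_1)|\le N^{-c}$ by Lemma B.2. Then (15) gives $\mathbb E|F(Z_0)|\le2N^{-c}$. Telescoping twice,
$$F(Z_K)=F(Z_0)+\sum_{j\le K}\nabla_{n_j}F(Z_0)+\sum_{l<j\le K}\nabla_{n_j}\nabla_{n_l}F(Z_{l-1}).$$
In the last sum, $Z_{l-1}$ is independent of $(n_l,n_j)$, so (16) applies. Thus $\mathbb E|F(Z_K)|\le2(K+1)^2N^{-c}$.

When the indices are distinct, $Z_K$ is a noisy sum of $K$ training points shifted by $(1-K)\bar x$. Its law is therefore within total variation $K^2/N+|K-1|/(\sigma\sqrt N)$ of the law of $\xi+\sigma z$ given $|S|=K$. Apply Markov's inequality and average over $K$, using $\mathbb E|S|^2\le2$. ∎

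### B.5 Proof of Theorem 4.2

**Part (ii).** Lemma B.4 is condition (b) of Lemma 3.2 for $X=\xi$. We may therefore couple $y^{(T)}$ to equal $Y_T=\xi+\sigma_{\min}z$ with probability $1-o(1)$. Lemma B.4 and (4) then give $|h_T(Y_T)-\xi|\to0$ in probability.

**Part (i).** Let $h$ be $N^{-\kappa}$-optimal. Comparison with the constant $\bar x$ gives $R(h)\le2N^\gamma$ and
$$\|h-\bar x\|^2\le2\langle h-\bar x,e_\nu-\bar x\rangle+N^{-\kappa}.$$
The inner product is unchanged if $h$ is replaced by $\bar h$. By symmetry it equals $\mathbb E[\bar h_1(e_1+\sigma z)-\bar h_1(\sigma z)]$, which is at most $N^{-c}$ by (7).

Identity (14) holds for every network. By (8), its right side at $y=\bar x+\sigma z$ has expected norm at most $R(h)/(N\sigma)\le N^{-c}$. Hence
$$\mathbb E|h(\bar x+\sigma z)-\bar x|\le N^{-c}. \tag{17}$$
Lemma 3.2(b) with $X=\bar x$ completes this case.

**Part (iii).** We first build a denoiser with pairwise inhibition. Define
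$$\zeta=\frac{\theta-1}\sigma=\sigma\log(N-1)-\frac1{2\sigma},\qquad p=\mathbb P(z_1<\zeta),\qquad \Gamma(\zeta)=\mathsf n_1(\zeta)\log\frac1p .$$
On a fixed range $|\zeta|\le A$, we have $\sigma\sim(2\log N)^{-1/2}$ and $d\zeta/d\sigma\sim\sigma^{-2}$. Also,
$$\int_{\mathbb R}\Gamma(\zeta)\,d\zeta=\int_0^1\log\frac1p\,dp=1 . \tag{18}$$

**Lemma B.5.** *Fix $A$. Uniformly over $|\zeta|\le A$, there is a network $\tilde h$ with $R(\tilde h)\lesssim N^2$ and $L(\tilde h)\le L(\Phi)-\sigma\Gamma(\zeta)+o(\sigma)$.*

*Proof.* Let $W(t)=e^{(t-\theta)/\sigma^2}$ and $\varphi_p=W/(p+W)$. Let $\chi$ be a rescaling of a fixed smooth monotone step, equal to $0$ below $\theta+\sigma^{3/2}$ and to $1$ above $\theta+2\sigma^{3/2}$. Consider the function
$$f(y)=\sum_{i=1}^N\varphi_p(y_i)\Big(1-\sum_{j\ne i}\chi(y_j)\Big)e_i .$$
Put $U=1+\sigma z_1$ and $\mathsf W=W(U)=e^{(z_1-\zeta)/\sigma}$. Bayes' rule gives $(N-1)\mathbb EF(\sigma z_1)=\mathbb E[F(U)/\mathsf W]$ for $F\ge0$.

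By symmetry we may condition on $\nu=1$. The sum $C=\sum_{j\ne1}\chi(y_j)$ has $\mathbb EC\le e^{-1/\sqrt\sigma}=o(\sigma)$ and $\mathbb EC^2\le\mathbb EC+(\mathbb EC)^2$. The first coordinate therefore contributes at most $\mathbb E[p^2/(p+\mathsf W)^2]+o(\sigma)$ to the loss. By independence, the other coordinates together contribute at most
$$\mathbb E\frac{\mathsf W}{(p+\mathsf W)^2}\cdot\Big(\mathbb E(1-\chi(U))^2+\mathbb EC^2\Big).$$
The first factor is at most $\sigma/p$, and the second is $p+o(1)$. Thus $L(f)\le\mathbb E[p/(p+\mathsf W)]+o(\sigma)$.

The same change of measure gives $L(\Phi)=\mathbb E[1/(1+\mathsf W)]$. The difference between the two expectations is
$$\sigma\int\Big(\frac1{1+e^u}-\frac p{p+e^u}\Big)\mathsf n_1(\zeta+\sigma u)\,du=\sigma\Gamma(\zeta)+o(\sigma),$$
because the bracket decays exponentially and has integral $\log(1/p)$.

It remains to realize $f$ by a network. Multiply $\varphi_p(t)\chi(t')$ by a smooth cutoff that equals one on $Q=[-\log N,\log N]^2$ and is supported in $2Q$. The resulting function $F$ and its derivatives up to order five have $L^1$ norms $\lesssim1$. Hence
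$$F(u)=\int|\hat F(k)|\cos(k^\top u+\vartheta_k)\,dk,\qquad\int(1+|k|^2)|\hat F(k)|\,dk\lesssim1 ,$$
for suitable phases $\vartheta_k$. Regard each cosine as a function of $k^\top u/|k|$, keep it on $[-2\log N,2\log N]$, and continue it linearly. This costs at most $4|k|^2\log N$.

We obtain a network of cost $\lesssim1$ that equals $\varphi_p(t)\chi(t')$ on $Q$ and is bounded by $N^{o(1)}(1+|u|)$. Use one copy for each ordered pair $(i,j)$, and add the coordinatewise term $\varphi_p$. The result $\tilde h$ has cost $\lesssim N^2$ and equals $f$ unless $\max_{j\le N}|y_j|>\log N$. By the Gaussian tail, $|L(\tilde h)-L(f)|$ is smaller than every power of $N$. ∎

Now let $\gamma>2$ and $X=e_\nu$, so that $\|h_t-f_t\|^2=L(h_t)-M_{e_\nu}(\sigma_t)$. Write $\zeta_t=\zeta(\sigma_t)$. Compare $h_t$ with the network of Lemma B.5 when $|\zeta_t|\le A$, and with $\Phi$ otherwise. In both cases the competitor's penalty and the optimization error total at most $N^{-c}$. Therefore
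$$\sum_{t<T}\Delta_t\|h_t-f_t\|^2\le\sum_{t<T}\Delta_t\big(M_\xi-M_{e_\nu}\big)(\sigma_t)-\sum_{|\zeta_t|\le A}\Delta_t\sigma_t\big(\Gamma(\zeta_t)-o(1)\big)+o(1).$$

The first sum on the right is at most $1+o(1)$, by (3) and Proposition 4.1. In the second, $\Delta_t\sigma_t\sim\zeta_t-\zeta_{t+1}\to0$, so it converges to $\int_{-A}^A\Gamma$. Letting $A\to\infty$ and using (18) verifies condition (a) of Lemma 3.2. Finally, $L(h_T)\le M_\xi(\sigma_{\min})+o(1)\to0$ by (4). Hence $\hat x\approx e_\nu$. ∎

### B.6 Proof of Theorem 4.3

Symmetrization does not increase $J$. By uniqueness, $h=h_\sigma$ has an optimal representation of the form (5), whose measure we now call $m$. Let $\Lambda_\sigma(y)$ be the Lipschitz constant of $h_\sigma$ on the ball of radius $1/\log N$ around $y$.

**Lemma B.6.** *If $1<\gamma<2$, then $\int_{\sigma_{\min}}^{\sigma_{\max}}\mathbb E_{q_\sigma}\Lambda_\sigma\,\frac{d\sigma}\sigma=o(\log N)$.*

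*Proof.* Put $\delta=\gamma-1$ and
$$\beta=\frac1{2\sigma^2\log N},\qquad\theta_\beta=\frac{1+\beta}{2\beta},\qquad\iota(\beta)=\frac{(1-\beta)^2}{4\beta}=\beta(1-\theta_\beta)^2=\beta\theta_\beta^2-1 .$$
For fixed $\beta$, we have $\theta\to\theta_\beta$. Taking $\tilde h=\Phi$ in (12) gives
$$R(h)\le N/(2\sigma^2)+N^{1-c}. \tag{19}$$
By (7), $\mathrm{Lip}(h)=O(1)$ if $\sigma^2\ge1/2$, and $\mathrm{Lip}(h)=O(\log N)$ if $\beta\le18$.

*Step 1: levels with a cheap competitor.* Suppose that some $\psi$ has $\mathrm{TV}(\psi')=O(1)$ and $\|\Psi-\Phi\|^2=O(N^{-\delta})$. Then (12) and (7) give $\mathrm{Lip}(h)=O(1)$.

For $\beta>1$, let $\psi$ rise linearly from $0$ at $t_0$ to $1$ at $t_1$ and be constant elsewhere, with $0<t_0<t_1<1$. Then
$$\|\Psi-\Phi\|^2\le L(\Psi)\le N^{1-\beta t_0^2}+N^{-\beta(1-t_1)^2}.$$
The choice $(t_0,t_1)=(1/3,2/3)$ works uniformly for $\beta\ge18$. Choosing both points near $\theta_\beta$ works for each fixed $\beta>1$ with $\iota(\beta)>\delta$.

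For $\beta<1$ and $\sigma^2\le1/2$, take $\psi=\min(\varphi,\sigma^2)$, so that $\mathrm{TV}(\psi')\le2$. Since $\varphi(t)\le e^{(t-\theta)/\sigma^2}$, for $\beta$ bounded away from one we have
$$\|\Psi-\Phi\|^2\le N\,\mathbb E\big[\varphi(y_1)\mathbf 1\{\varphi(y_1)>\sigma^2\}\big]=\mathbb P\big(\varphi(1+\sigma z_1)>\sigma^2\big)\le N^{-(1-\beta-o(1))^2/(4\beta)} .$$
This works uniformly for $\beta\le1/18$, and for each fixed $\beta<1$ with $\iota(\beta)>\delta$.

The levels with $\beta\notin[1/18,18]$ thus contribute $O(\log(\sigma_{\max}/\sigma_{\min}))=o(\log N)$ to the integral. On the remaining range, $|d\sigma/\sigma|=d\beta/(2\beta)$ and $\Lambda_\sigma/\log N$ is bounded. By dominated convergence, it suffices to prove $\mathbb E_{q_\sigma}\Lambda_\sigma=o(\log N)$ for each fixed $\beta\ne1$ with $\iota(\beta)<\delta$. Fix such a $\beta$.

*Step 2: almost all neurons switch at the threshold.* For fixed $\eta\in(0,1/2)$, define the disjoint sets
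$$\mathcal T_i=\{(a,w,b):|w-e_i|\le\eta,\ |b-\theta_\beta|\le\eta\}.$$
We claim that the mass outside their union is $o(N\log N)$.

Let $\psi_1$ be as in Lemma B.3. By symmetry and Jensen's inequality,
$$\mathbb E\big[(\psi_1-\varphi)^2(1+\sigma z_1)\big]\le\|h-\Phi\|^2\lesssim N^{-\delta}.$$
On a window $|t-\theta|\le A\sigma^2$ with fixed $A$, the density of $1+\sigma z_1$ is $N^{-\iota(\beta)+o(1)}$. Hence the integral of $|\psi_1-\varphi|$ over this window is polynomially small.

Given $\varepsilon>0$, choose a smooth $\chi_0$ with $|\chi_0|\le1$, supported in some $[-A,A]$, so that $\chi(t)=\chi_0((t-\theta)/\sigma^2)$ satisfies $\int\chi\varphi''\ge(1-\varepsilon)/(2\sigma^2)$. Integrating by parts, first for $\varphi$ and then for each neuron, gives
$$\frac{1-\varepsilon}{2\sigma^2}-o(1)\le\int\chi''\psi_1\,dt\le\int|a_1w_1|\;\mathbb P\Big(\Big|w_1\theta+\sigma\sum_{j\ne1}w_jz_j-b\Big|\le A\sigma^2\Big)dm .$$

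The probability tends to zero uniformly outside $\mathcal T_1$. To see this, fix a sufficiently small $\eta'>0$ depending on $\eta$ and $\beta$.

- If $\sqrt{1-w_1^2}\ge\eta'$, the probability is at most $A\sigma/\eta'$.
- Otherwise, $w$ is within $\eta$ of $e_1$ or $-e_1$. Since $b\ge0$ and the neuron is outside $\mathcal T_1$, we have $|w_1\theta-b|\ge\eta/2$. The Gaussian term has variance at most $\sigma^2\to0$.

By (6), $\int|a_1w_1|\,dm\le R(h)/N=O(\log N)$. Since $\varepsilon$ was arbitrary, $m(\mathcal T_1)\ge(1-o(1))/(2\sigma^2)$. All the $\mathcal T_i$ have equal mass, so (19) proves the claim. The neurons outside their union form an invariant measure, and by (6) they define an $o(\log N)$-Lipschitz map.

*Step 3: typical points avoid the threshold.* Since $\beta\ne1$, the number
$$\mu=\min\{|1-\theta_\beta|,\ \theta_\beta-\beta^{-1/2}\}$$
is positive. Fix $K\geq1$, and take $\eta$ so small that $\eta(\sqrt K+2)<\mu/2$ and $\beta\mu^2\ge32\eta^2$.

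Let $y=\sum_{n\in S}e_n+\sigma z$ for a fixed set with $|S|\le K$. With probability $1-o(1)$, we have $y_i\le\beta^{-1/2}+\mu/4$ for all $i\in[N]\setminus S$, and $|y_i-1|\le\mu/4$ for all $i\in S$. On this event $|y_i-\theta_\beta|\ge3\mu/4$ for every $i$, and $y_i>\theta_\beta$ exactly when $i\in S$ and $\beta>1$.

Call a neuron in $\mathcal T_i$ exceptional if $|\sigma(w-e_i)^\top z|>\mu/4$. This has probability at most $2N^{-2}$. By Markov's inequality, the exceptional neurons have mass at most one with probability $1-o(1)$. Every other neuron in $\mathcal T_i$ satisfies, for $|u|\le1/\log N$,
$$\big|w^\top(y+u)-b-(y_i-\theta_\beta)\big|\le\mu/4+\eta\sqrt K+\eta+|u|<3\mu/4 .$$
Throughout the ball, it is therefore active if $i\in S$ and $\beta>1$, and inactive otherwise.

Put $Q_i=\mathbf 1\{\beta>1\}\int_{\mathcal T_i}aw^\top dm$. We have shown that, with probability $1-o(1)$, the restriction of $h$ to the ball is the linear map $vP+\sum_{i\in S}Q_i$ plus an $o(\log N)$-Lipschitz map.

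It remains to bound this linear map. Gaussian integration by parts bounds the mean Jacobian at a training point:
$$|\mathbb E\,Dh(e_i+\sigma z)|\le\sqrt{L(h)}/\sigma=O(\sqrt{\log N}).$$
Take $S=\{i\}$ above, and use $\mathrm{Lip}(h)=O(\log N)$ on the complementary event. This gives $|vP+Q_i|=o(\log N)$. The matrix has rank at most $N-1$, and $|\operatorname{tr}Q_i|\le m(\mathcal T_i)=O(\log N)$. Taking traces gives $v=o(\log N)$, and hence $|Q_i|=o(\log N)$.

Consequently,
$$\mathbb E_{q_\sigma}\Lambda_\sigma\le o(\log N)+O(\log N)\,\mathbb P(|S|>K),$$
with the constant in $O(\cdot)$ independent of $K$. Letting $K\to\infty$ proves the lemma. ∎

We now prove the theorem, starting with $1<\gamma<2$. The map $h-\Phi$ is $N^{o(1)}$-Lipschitz, and $\mathbb E|\xi-e_\nu|^2=O(1)$. Thus $\mathbb E_{q_\sigma}|h-\Phi|^2\lesssim1$. Lemma B.4 and Cauchy–Schwarz then give
$$\mathbb E_{q_\sigma}|h_\sigma-\Phi|\le N^{-c}. \tag{20}$$

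Let $\tilde y$ solve (2) with $\Phi$ in place of $h_\sigma$, starting from $q_{\sigma_{\max}}$. Since $\Phi$ is the Bayes denoiser of $\xi$, the law of $\tilde y$ at level $\sigma$ is $q_\sigma$ (Song et al., 2021). By the $\chi^2$ bound in B.1, we can couple the two flows to start at the same point with probability $1-o(1)$.

As long as $|y-\tilde y|\le1/\log N$, for almost every $r$,
$$\frac d{dr}|y-\tilde y|\le\Lambda_\sigma(\tilde y)\,|y-\tilde y|+|h_\sigma(\tilde y)-\Phi(\tilde y)| .$$
By Grönwall's inequality, the distance during this time is at most
$$\exp\Big(\int\Lambda_\sigma(\tilde y)\,dr\Big)\int|h_\sigma(\tilde y)-\Phi(\tilde y)|\,dr .$$
By Lemma B.6, (20) and Markov's inequality, this is at most $N^{-c/2}$ with probability $1-o(1)$. The distance therefore never reaches $1/\log N$, and the bound holds up to the final time. At that time,
$$|\hat x-\Phi(\tilde y)|\le\mathrm{Lip}(h_{\sigma_{\min}})N^{-c/2}+|h_{\sigma_{\min}}(\tilde y)-\Phi(\tilde y)|\to0$$
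in probability. By (4), $\Phi(\tilde y)\approx\xi$.

For $\gamma<1$, use the constant denoiser $\bar x$ as the reference, with marginals $\mathcal N(\bar x,\sigma^2I)$. Then (17) replaces (20), and the bound $\mathrm{Lip}(h_\sigma)\le N^{-c}$ from (7) replaces Lemma B.6. ∎

### B.7 Proof of Corollary 4.4

Let $\varepsilon=\max_n|x_n-e_n|$, and let $L'$ be the loss for the points $x_n$. We claim that
$$L(h)\le2\ \text{ and }\ R(h)\le2/\lambda\quad\Longrightarrow\quad L'(h)\le L(h)+\varepsilon N^{o(1)} .$$

Fix $n$ and write $x_n-e_n=su$, with $|u|=1$ and $0\le s\le\varepsilon$. Put $F(z)=h(e_n+\sigma z)-e_n$, so that $\mathbb E|F|^2\le2N$. Then
$$\mathbb E|h(x_n+\sigma z)-e_n|^2=\mathbb E\Big[|F(z)|^2\,e^{s\,u^\top z/\sigma-s^2/(2\sigma^2)}\Big].$$
On the event $|u^\top z|\le\log N$, the exponential is at most $1+\varepsilon N^{o(1)}$.

The derivative of $F$ along $u$ differs by at most $\sigma R(h)$ from its mean $\mathbb E[F\,u^\top z]$. So $F$ is $N^{O(1)}$-Lipschitz along $u$. Compare $F(z)$ with its value after independently resampling $u^\top z$. This shows that the event $|u^\top z|>\log N$ contributes less than every power of $N$. Averaging over $n$, and changing the targets from $e_n$ to $x_n$, proves the claim.

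The same argument applies with the two datasets exchanged. Hence a network that is $N^{-\kappa}$-optimal for $(x_n)$ is $N^{-\kappa+o(1)}$-optimal for $(e_n)$. Apply Theorem 4.2 with a slightly smaller $\kappa$, and note that $|\sum_{n\in S}(x_n-e_n)|\le\varepsilon|S|\to0$ in probability.

For Gaussian data, all singular values of the $d\times N$ data matrix lie within $3\sqrt{N/d}$ of one with probability at least $1-2e^{-2N}$ (Davidson and Szarek, 2001). Taking the $e_n$ to be the columns of its polar factor gives $\varepsilon\le3N^{-\kappa}$.

Finally, adding the origin to an orthonormal training set replaces the loss by
$$\frac{NL(h)+\mathbb E|h(\sigma z)|^2}{N+1}.$$
The new objective $J^0$ satisfies $J\le(1+1/N)J^0$. For $1<\gamma<2$, the bound $\mathrm{Lip}(h_\sigma)\lesssim1$ gives $J^0(h_\sigma)\le J(h_\sigma)+N^{-1+o(1)}$. A network that is $N^{-\kappa}$-optimal for $J^0$ is therefore $N^{-\min(\kappa,1)+o(1)}$-optimal for $J$, and Theorem 4.2(ii) applies. ∎
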